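# A short proof, with corrections, of the limit theorem for data-sharpened regression estimators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Choi, Hall and Rousson (2000) stated a theorem on the bias, variance and asymptotic Normality of five data-sharpened kernel regression estimators, and outlined part of a proof. We give a short, complete argument that treats all five together, in any dimension. One comparison of the estimator's weights with their population version settles the stochastic questions. The ordinary second-order expansion, applied to the sharpened design density, then gives the stated interior biases. Counterexamples show that the theorem needs two corrections. First, four of the five boundary bias orders are too small by a factor of the bandwidth. Second, for the three estimators that move the design points, Hölder continuity of the kernel gives Normality about the conditional mean, but not always about a nonrandom one. A nonrandom mean may be used if the kernel is Lipschitz or, at interior points, if it is Hölder continuous and of bounded variation.

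*Key words and phrases.* Asymptotic Normality, bias reduction, boundary bias, data sharpening, local-linear estimator, Nadaraya–Watson estimator, twicing.

## 1. Introduction

A data-sharpened estimator is a standard estimator applied to observations that have first been moved slightly. Choi, Hall and Rousson (2000), referred to below as CHR, proposed five such estimators of a regression mean. Their Theorem 4.1 asserts that one of them gives the Nadaraya–Watson method the interior bias and variance of local-linear smoothing, and that the other four reduce interior bias from order $h^2$ to order $h^4$, where $h$ is the bandwidth. It also makes claims about the boundary.

In this paper we prove a corrected form of that theorem in two steps. First, each estimator is a weighted sum of the responses, with weights that are an explicit function of the empirical design measure. Replacing that measure by its expectation changes the weights very little. This yields the variance, asymptotic Normality and the order of boundary bias. Second, at the population level the sharpened data form an ordinary regression problem, with a slightly different design density and regression function. The usual bias expansion therefore applies to them, and the five interior biases can be read from one formula.

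The outline in CHR expands the random sharpened data, computes the $h^2$ term of the bias for two of the estimators, and omits the arguments for the $O(h^4)$ remainder, the variance and the boundary. The present proof needs no expansion of a random quantity, no derivative of the kernel and no separate treatment of the five estimators. Its probabilistic tools are the inequalities of Chebyshev and Bernstein, and Lindeberg's theorem.

Several ingredients are known. The cancellation of the $h^2$ terms is due to CHR. Sharpening only the responses is the "twicing" of Tukey (1977), which Stützle and Mittal (1979) connected with the kernel $2K-K*K$; see also Di Marzio and Taylor (2008) and Chang and Braun (2026). The closest argument to our first step is that of Park, Lee and Ha (2009). For the twiced Nadaraya–Watson estimator and its iterates, in one dimension and with a Lipschitz kernel, they composed weights and compared conditional bias with its population version. Kudo and Naito (2017) obtained the bias and asymptotic Normality of a sharpened local-linear estimator on a manifold. Horizontal shifts as a remedy for Nadaraya–Watson bias appear in Müller and Song (1993) and Mammen and Marron (1997). Conditioning on the design and rescaling at a boundary point follow Ruppert and Wand (1994). We know of no earlier complete proof for all five estimators.

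We do not prove the theorem exactly as printed, because it is false in two respects. The boundary bias is in general of order $h$ for the three Nadaraya–Watson estimators, not $h^2$, and of order $h^2$ for the twiced local-linear estimator, not $h^3$. Also, when the design points are moved, a very rough Hölder-continuous kernel can make the conditional bias fluctuate by more than the stated standard deviation. We give counterexamples on both points, and prove the remaining assertions under the original conditions.

## 2. Methodology

**2.1. Definitions of basic estimators.** Let $(X_i,Y_i)$, $1\le i\le n$, be independent copies of $(X,Y)\in\mathbb R^p\times\mathbb R$, and let $g(x)=E(Y\mid X=x)$. Put $P_{\rm NW}(u)=1$ and $P_{\rm LL}(u)=(1,u^T)^T$. For either choice of $P$, minimize
$$\sum_i\big[Y_i-\beta^TP\{(X_i-x)/h\}\big]^2K\{(X_i-x)/h\}$$
over $\beta$. The first component $e_1^T\beta$ of the minimizer is the Nadaraya–Watson estimator $\hat g_{\rm NW}(x)$ or the local-linear estimator $\hat g_{\rm LL}(x)$, respectively.

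**2.2. Data-sharpening versions.** Let $\widehat X_j$ be the Nadaraya–Watson fit at $X_j$ when the $X_i$ themselves serve as responses. Each estimator of CHR replaces $X_j$ by $X_j+s(\widehat X_j-X_j)$, replaces $Y_j$ by $2Y_j-\hat g_R(X_j)$, and applies a final fit of type $F$. The choices are as follows, where "none" means that $Y_j$ is unchanged.

| Estimator | $s$ | $R$ | $F$ |
|---|---|---|---|
| $\hat g_{\rm NW,1}$ | $1$ | none | NW |
| $\hat g_{\rm NW,2}$ | $0$ | NW | NW |
| $\hat g_{\rm NW,3}$ | $1$ | LL | NW |
| $\hat g_{\rm LL,1}$ | $-1$ | NW | LL |
| $\hat g_{\rm LL,2}$ | $0$ | LL | LL |

If a preliminary fit is undefined we leave the corresponding value unchanged, and if the final fit is undefined we set the estimator to zero. With probability tending to 1, neither convention affects the estimate at the points we consider.

## 3. Theoretical properties

We use the conditions of CHR.

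**(C₁)** $K(u)=\prod_jL(u^{(j)})$, where $L$ is a symmetric, compactly supported probability density, Hölder continuous with exponent $\alpha\in(0,1]$. Also $Y=g(X)+\sigma(X)\epsilon$, where $\sigma$ is bounded and continuous, and $\epsilon$ is independent of $X$ with zero mean and unit variance. For some $\eta>0$, $n^\eta h\to0$ and $n^{1-\eta}h^p\to\infty$.

**(C₂)** The design density $f$ is positive at $x$, and $f$ and $g$ have four bounded derivatives near $x$.

**(C₃)** The boundary of the support of $f$ has three bounded derivatives near a boundary point $x_0$, and $f(x_0)>0$. The functions $f$ and $g$ have three bounded derivatives in the intersection $\mathscr T$ of the support with a neighborhood of $x_0$. The neighborhood is understood to be small enough that $f>0$ on $\mathscr T$.

Put
$$\kappa_1=\int K^2,\qquad \kappa_2=\int u^2L(u)\,du,\qquad \kappa_3=\int(2K-K*K)^2,$$
and let $\xi=(nh^p)^{-1}$ and $r=(\xi\log n)^{1/2}$. By (C₁), $r\to0$ and $hr=o(\xi^{1/2})$. Let $d=1$ if $F={\rm NW}$ and $d=2$ if $F={\rm LL}$.

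**Theorem 3.1.** *Assume* (C₁), *and either* (C₂), *or* (C₃) *with $x\in\mathscr T$. Each of the five estimators satisfies*
$$\hat g(x)-g(x)=b_n+D_n+\xi^{1/2}Z_n,\tag{3.1}$$
*where $b_n$ is nonrandom and $b_n+D_n$ is the bias conditional on the design. The variable $Z_n$ converges in distribution to ${\rm N}(0,v)$, and its conditional variance converges in probability to $v$. The constant $v$ is finite, and is positive if $\sigma(x)\ne0$.*

(i) *Under* (C₂), *the estimator $\hat g_{\rm NW,1}$ has*
$$b_n=\tfrac12h^2\kappa_2\operatorname{tr}\nabla^2g(x)+O(h^4),\qquad v=\kappa_1\sigma(x)^2/f(x),$$
*and the other four have $b_n=O(h^4)$ and $v=\kappa_3\sigma(x)^2/f(x)$.*

(ii) *Under* (C₃), *if $x$ is an interior point, then $b_n=O(h^2)$ for $\hat g_{\rm NW,1}$ and $b_n=O(h^3)$ for the other four. If $x$ is a boundary point, then $b_n=O(h^d)$.*

(iii) *Always $D_n=O_p(h^dr^\alpha)$. Moreover $D_n=o_p(\xi^{1/2})$, so that $\hat g(x)$ is asymptotically Normal with mean $g(x)+b_n$ and variance $\xi v$, in each of these cases:*

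- (a) *the estimator is $\hat g_{\rm NW,2}$ or $\hat g_{\rm LL,2}$;*
- (b) *$L$ is Lipschitz;*
- (c) *$x$ is an interior point and $L$ has bounded variation.*

Case (b) includes the Epanechnikov, biweight and triweight kernels, and case (c) includes every unimodal kernel allowed by (C₁). The terms $O(\xi)$ that CHR include in the mean are negligible beside $\xi^{1/2}$.

Theorem 4.1 of CHR goes beyond this statement in two ways. The first is that it gives the boundary bias as $O(h^3+\xi)$ for $\hat g_{\rm LL,2}$ and $O(h^2+\xi)$ for the others. Part (ii) confirms this for $\hat g_{\rm LL,1}$. The other four claims fail.

**Proposition 3.2.** *Assume* (C₁), *with $p=1$, $X$ uniform on $[0,1]$ and $x=0$.*

(i) *If $g(y)=y$, then for every kernel each of $\hat g_{\rm NW,1}$, $\hat g_{\rm NW,2}$ and $\hat g_{\rm NW,3}$ has $b_n=ch$ for small $h$, with a constant $c>0$.*

(ii) *If $g(y)=y^2$, there is a Lipschitz kernel for which $\hat g_{\rm LL,2}$ has $b_n=ch^2$ for small $h$, with a constant $c<0$.*

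Take a Lipschitz kernel in these examples and $h=n^{-1/9}$, so that $\xi^{1/2}=h^4$. Then $h^{-d}\{\hat g(0)-g(0)\}\to c\ne0$ in probability. The failure therefore does not depend on how asymptotic bias is defined.

The second difference is that CHR assert Normality with a nonrandom mean and the stated variance for every Hölder-continuous kernel. This fails for each estimator not covered by case (a).

**Proposition 3.3.** *Let $p=1$, $X$ be uniform on $[-\frac12,\frac12]$, $x=0$ and $h=n^{-1/9}$. Take $g(y)=y$ for $\hat g_{\rm NW,1}$ and $\hat g_{\rm NW,3}$, and $g(y)=y^2$ for $\hat g_{\rm LL,1}$. There is a kernel satisfying* (C₁), *with $\alpha=\frac18$, such that for each of these estimators no nonrandom sequence $m_n$ makes $\xi^{-1/2}\{\hat g(0)-m_n\}$ bounded in probability.*

Thus some restriction on the kernel is needed in part (iii). We do not claim that (b) and (c) are the weakest possible.

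## 4. Theoretical arguments

Sections 4.1–4.4 prove the theorem. Section 4.5 contains the counterexamples.

### 4.1. The weights

Put $U_i=(X_i-x)/h$ and consider the measures
$$\hat\mu=\xi\sum_i\delta_{U_i},\qquad \mu(du)=f(x+hu)\,du,\qquad \mu_0(du)=f(x)1_{\mathscr H}(u)\,du.$$
Here $\mathscr H=\mathbb R^p$ if $x$ is an interior point, and $\mathscr H$ is the tangent half-space $\{u:\omega^Tu\ge0\}$ if $x$ is a boundary point. Note that $E\hat\mu=\mu$.

Let $K$ vanish outside the ball of radius $\rho$. Sharpening moves each $U_i$ by at most $\rho$. Hence only points with $|U_i|\le2\rho$ enter the final fit, and only points in $\mathscr B=\{|u|\le3\rho\}$ matter at all. On $\mathscr B$, the measure $\mu$ has bounded density and converges to $\mu_0$ in total variation. In particular $\hat\mu(\mathscr B)=O_p(1)$, and Chebyshev's inequality gives
$$\int_{\mathscr B}\chi\,d(\hat\mu-\mu)=O_p(\xi^{1/2})\tag{4.1}$$
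for nonrandom, uniformly bounded functions $\chi=\chi_n$.

Let $\mathscr A$ be the set of $z$ with $|z|\le2\rho$ that lie within a small fixed distance $\delta>0$ of $\mathscr H$. For small $h$, none of the three measures has mass in $\{|z|\le2\rho\}\setminus\mathscr A$.

Let $\nu$ be any of the three measures. The weights of a basic fit at $z\in\mathscr A$, of either type, are
$$\ell(z,u)=e_1^TM(z)^{-1}(KP)(u-z),\qquad M(z)=\int(KPP^T)(u-z)\,\nu(du).$$
The point $z$ is moved to
$$\tau(z)=z+s\int(u-z)\,\ell_{\rm NW}(z,u)\,\nu(du).$$
The weights of the final fit, with $P=P_F$, are
$$w(z)=e_1^TQ^{-1}(KP)\{\tau(z)\},\qquad Q=\int_{\mathscr A}(KPP^T)\{\tau(z)\}\,\nu(dz),$$
and $w=0$ off $\mathscr A$. Finally, put $W=w$ for $\hat g_{\rm NW,1}$, and otherwise
$$W(u)=2w(u)-\int w(z)\,\ell_R(z,u)\,\nu(dz).$$
Write $\widehat W,W,W_0$ for the versions built from $\hat\mu,\mu,\mu_0$, and likewise for the other symbols. Whenever the empirical matrices are invertible, the definitions in Section 2 say that
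$$\hat g(x)=\xi\sum_i\widehat W(U_i)Y_i.\tag{4.2}$$

Every fit reproduces constants. When $F={\rm LL}$, sharpening turns the response $u$ into $\tau(u)$, whose final fit at the origin is zero. So, for each of the three measures and its own weight function,
$$\int W\,d\nu=1,\qquad\text{and}\qquad \int uW(u)\,\nu(du)=0\ \text{ if }F={\rm LL}.\tag{4.3}$$

**Lemma 4.1.** *If $\delta$ is small enough, then $Q_0$ and $M_0(z)$, $z\in\mathscr A$, are positive definite.*

*Proof.* The matrix $M_0(0)$ is positive definite because $K$ has mass at least $\frac12$ in $\mathscr H$. For $z\in\mathscr H$ we have $\mathscr H-z\supseteq\mathscr H$, so $M_0(z)\ge M_0(0)$. Continuity and compactness extend positive definiteness to $\mathscr A$. At an interior point, $\tau_0$ is the identity and $Q_0=M_0(0)$.

At a boundary point, $\tau_0(z)=z+s\,m(\omega^Tz)$ on $\mathscr H$, where $m(t)=E(V\mid\omega^TV\ge-t)$ and $V$ has density $K$. The function $m$ is bounded and continuous, and $\tau_0$ translates each hyperplane $\omega^Tz=t$. By the intermediate value theorem, $\tau_0(\mathscr H)$ contains the half-space $\{u:\omega^Tu\ge s\,\omega^Tm(0)\}$. This half-space has positive $K$-mass, since $s\,\omega^Tm(0)\le E(\omega^TV\mid\omega^TV\ge0)$.

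If $c^TQ_0c=0$, then by continuity $K\,(c^TP)^2$ vanishes on $\tau_0(\mathscr H)$. The affine function $c^TP$ then vanishes on a nonempty open set, so $c=0$. ∎

Let $\Delta(z)$ be the norm of $(KPP^T)\{\hat\tau(z)\}-(KPP^T)\{\tau(z)\}$ for $z\in\mathscr A$, with $P=P_F$, and let $\Delta=0$ off $\mathscr A$.

**Lemma 4.2.** *We have $\sup|W-W_0|\to0$, $\sup_{\mathscr A}|\hat\tau-\tau|=O_p(r)$ and $\sup\Delta=O_p(r^\alpha)$. Moreover, uniformly in $u$,*
$$|\widehat W(u)-W(u)|\le O_p(1)\Big\{r+\Delta(u)+\int\Delta\,d\hat\mu\Big\}.\tag{4.4}$$

*Proof.* Each step from $\nu$ to $W$ integrates a bounded function over $\mathscr B$, inverts a matrix, or applies a uniformly continuous function. The first claim therefore follows from Lemma 4.1 and convergence in total variation. For the same reason $M^{-1}$, $Q^{-1}$, $w$ and $W$ are uniformly bounded for small $h$.

Let $\psi$ be $K$ times a polynomial, and let $\chi$ be as in (4.1). Then
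$$\sup_{z\in\mathscr B}\Big|\int_{\mathscr B}\psi(u-z)\chi(u)\,(\hat\mu-\mu)(du)\Big|=O_p(r).\tag{4.5}$$
Indeed, for fixed $z$ the integral is a sum of independent centered terms of size $O(\xi)$, with total variance $O(\xi)$. By Bernstein's inequality, its modulus exceeds $tr$ with probability at most $2n^{-ct}$ for all $t\ge1$, where $c>0$ is fixed. Take $t$ large and sum over a grid of mesh $n^{-1/\alpha}$. Between grid points, Hölder continuity changes the integral by only $O_p(n^{-1})$.

With $\chi=1$, (4.5) shows that $\widehat M-M$, $\hat\ell-\ell$ and $\hat\tau-\tau$ are uniformly $O_p(r)$. Hence $\sup\Delta=O_p(r^\alpha)$. Split each of the two remaining integrals as
$$\int\hat\varphi\,d\hat\mu-\int\varphi\,d\mu=\int(\hat\varphi-\varphi)\,d\hat\mu+\int\varphi\,d(\hat\mu-\mu).$$
The last term is $O_p(r)$. For $Q$ this is (4.1). For the integral in $W$ it is (4.5), with $\chi(z)$ running through the components of $w(z)e_1^TM_R(z)^{-1}$.

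It follows that $\widehat Q-Q=O_p(r+\int\Delta\,d\hat\mu)$. Since $KP$ is the first column of $KPP^T$, the bound (4.4) holds for $\hat w-w$, and then for $\widehat W-W$. ∎

CHR allow the $j$th observation to be omitted when it is itself being sharpened (for $\hat g_{\rm LL,1}$, from both preliminary fits). This preserves (4.3). It changes $\widehat M(U_j)$ by $O(\xi)$ and removes one term of size $O_p(\xi)$ from $\widehat W(U_j)$. Since $\xi=o(r)$, the lemma still holds at the sample points, and the theorem covers that variant too.

### 4.2. Variance, Normality and boundary bias

Let $\gamma(u)$ be $g(x+hu)$ minus its Taylor polynomial of degree $d-1$ at $u=0$. Then $\gamma=O(h^d)$ on the part of $\mathscr B$ that carries $\mu$. By (4.2) and (4.3), with probability tending to 1 the terms of (3.1) are
$$b_n=\int W\gamma\,d\mu,\qquad D_n=\int(\widehat W-W)\gamma\,d\hat\mu+\int W\gamma\,d(\hat\mu-\mu),$$
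$$Z_n=\xi^{1/2}\sum_i\widehat W(U_i)\sigma(X_i)\epsilon_i.$$

Since $W$ is bounded, $b_n=O(h^d)$. This is the boundary assertion in (ii). By (4.1) and (4.4),
$$D_n=O_p\Big\{h^d\Big(r+\int\Delta\,d\hat\mu\Big)\Big\}.\tag{4.6}$$
This is always $O_p(h^dr^\alpha)$. In case (a) we have $\Delta=0$, and in case (b) we have $\alpha=1$. In both cases $D_n=O_p(hr)=o_p(\xi^{1/2})$.

By Lemma 4.2 and (4.1), the conditional variance of $Z_n$ satisfies
$$\int\widehat W(u)^2\sigma(x+hu)^2\,\hat\mu(du)\ \longrightarrow\ v=\sigma(x)^2\int W_0^2\,d\mu_0$$
in probability. The last integral is positive by (4.3). The coefficients of the $\epsilon_i$ in $Z_n$ are uniformly $O_p(\xi^{1/2})$, and the $\epsilon_i$ are identically distributed. Lindeberg's theorem, applied conditionally on the design, gives $Z_n\to{\rm N}(0,v)$.

At an interior point, $\tau_0$ is the identity and $\ell_0(z,u)=K(u-z)/f(x)$ for both types of fit. So $f(x)W_0$ equals $K$ for $\hat g_{\rm NW,1}$ and $2K-K*K$ for the other estimators. This gives the values of $v$ in (i).

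### 4.3. Interior bias

Let $k=4$ under (C₂), and $k=3$ at an interior point of $\mathscr T$. We return to the original scale. Given a design density $q$ and a point $y$, let $V$ have density proportional to $K(u)q(y+hu)$. The population fits to a function $\varphi$ are
$$S_{\rm NW}\varphi(y)=E\varphi(y+hV),$$
$$S_{\rm LL}\varphi(y)=S_{\rm NW}\varphi(y)-(EV)^T(\operatorname{var}V)^{-1}\operatorname{cov}\{V,\varphi(y+hV)\}.$$
Put
$$a=\kappa_2\nabla f/f,\qquad \Lambda_{\rm LL}\varphi=\tfrac12\kappa_2\operatorname{tr}\nabla^2\varphi,\qquad \Lambda_{\rm NW}\varphi=\Lambda_{\rm LL}\varphi+a^T\nabla\varphi.$$

**Lemma 4.3.** *Suppose that, near $x$, both $q-f$ and its Lipschitz constant are $O(h^2)$. Then for either type of fit, uniformly near $x$:*

- *$S\varphi=\varphi+h^2\Lambda\varphi+O(h^k)$ if $\varphi$ has $k$ bounded derivatives;*
- *$S\varphi=\varphi+O(h^{k-2})$ if $\varphi$ has $k-2$ bounded derivatives;*
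- *$S\varphi=O(\sup|\varphi|)$ if $\varphi$ is bounded.*

*Proof.* Expand $f(y+hu)$ and use the symmetry of $K$. The difference $q-f$ contributes $O(h^2)$ to each moment of $V$, and only $O(h^3)$ to the first, because $\int uK(u)\,du=0$. Thus
$$EV=ha(y)+O(h^3),\qquad EVV^T=\kappa_2I+O(h^2),\tag{4.7}$$
and the third moments of $V$ are $O(h)$.

Taylor expansion of $\varphi$ now gives the first claim for $S_{\rm NW}$. It also gives
$$\operatorname{cov}\{V,\varphi(y+hV)\}=h(\operatorname{var}V)\nabla\varphi(y)+O(h^3),$$
so that $S_{\rm LL}\varphi=S_{\rm NW}\varphi-h^2a^T\nabla\varphi+O(h^4)$.

The second claim follows from $EV=O(h)$ and the fact that the covariance is $O(h)$ for Lipschitz $\varphi$. The third is immediate. ∎

*The sharpened design.* Population sharpening moves $y$ to $t(y)=y+sh^2a_h(y)$, where $a_h=h^{-1}EV$ is computed with $q=f$. Explicitly,
$$a_h(y)=\frac{\int_0^1\!\int uu^T\,\nabla f(y+\theta hu)\,K(u)\,du\,d\theta}{\int f(y+hu)K(u)\,du}.$$
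The function $a_h$ and its first two derivatives are bounded uniformly in $h$, and $a_h=a+O(h^2)$ by (4.7). So $t$ is a diffeomorphism near $x$. It carries $f$ to the density
$$q=(f/\det\nabla t)\circ t^{-1},$$
which satisfies the hypothesis of Lemma 4.3.

*The sharpened responses.* By Lemma 4.3 with design density $f$, the sharpened mean response at $y$ is $g(y)-h^2\Lambda_Rg(y)+O(h^k)$, where $\Lambda_{\rm none}=0$. Put $z=t(y)$, so that $y=z-sh^2a(z)+O(h^4)$. As a function of $z$, this response is
$$g-h^2\big(\Lambda_Rg+s\,a^T\nabla g\big)+O(h^k).$$
The function in parentheses has $k-2$ bounded derivatives.

*The final fit.* The substitution $z=t(y)$ shows that $g(x)+b_n$ is the fit $S_F$ to this response at $x$, with design density $q$. Apply the three claims of Lemma 4.3 to its three terms:
$$b_n=h^2\big(\Lambda_Fg-\Lambda_Rg-s\,a^T\nabla g\big)(x)+O(h^k).\tag{4.8}$$
Now $\Lambda_{\rm NW}g-\Lambda_{\rm LL}g=a^T\nabla g$. Hence the coefficient of $h^2$ is $\Lambda_{\rm LL}g(x)$ for the first row of the table in Section 2.2, and zero for the other four rows. This completes the proof of (i) and (ii).

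### 4.4. Kernels of bounded variation

Only case (c) remains. By (4.6), it suffices to show that $\int\Delta\,d\hat\mu=O_p(r)$.

Let $\operatorname{osc}(u,\varepsilon)$ be the oscillation of $KPP^T$ on the ball with center $u$ and radius $\varepsilon$. For a univariate function, the integral of this oscillation over $u$ is at most $2\varepsilon$ times the total variation. Each entry of $KPP^T$ is a product of compactly supported univariate functions of bounded variation, so $\int\operatorname{osc}(u,\varepsilon)\,du=O(\varepsilon)$.

For a large constant $C$, Lemma 4.2 gives $\Delta(z)\le\operatorname{osc}\{\tau(z),Cr\}$ throughout $\mathscr A$, with probability arbitrarily close to 1. The $\hat\mu$-integral over $\mathscr A$ of this nonrandom bound has expectation $O(r)$, because $\tau$ carries $\mu$ to the bounded density $q(x+hu)$. The theorem is proved. ∎

### 4.5. The counterexamples

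*Proof of Proposition* 3.2. Here $\mathscr H=[0,\infty)$, and $\mu=\mu_0$ on $\mathscr B$ for small $h$. So $b_n=ch^d$, where $c=\int_0^\infty u^dW_0(u)\,du$.

For $\hat g_{\rm NW,1}$, the constant $c$ is the mean of a probability density on $(0,\infty)$, and so is positive. It is the same for $\hat g_{\rm NW,3}$, since local-linear sharpening leaves linear responses unchanged.

For $\hat g_{\rm NW,2}$, put $G_j(u)=\int_{-u}^\infty y^jK(y)\,dy$. The sharpened response at $u$ is $u-G_1(u)/G_0(u)$. Since $G_1\le G_1(0)$, $G_0'=K$ and $G_0(0)=\frac12$,
$$c=2\int_0^\infty K(u)\Big\{u-\frac{G_1(u)}{G_0(u)}\Big\}\,du\ \ge\ 2G_1(0)(1-\log2)>0.$$

For $\hat g_{\rm LL,2}$, first take $K$ uniform on $[-1,1]$. The least-squares line for $y^2$ on $[-u,1]$ has intercept $(-1+4u-u^2)/6$. The sharpened response at $u\in[0,1]$ is $u^2$ minus this intercept, namely $(7u^2-4u+1)/6$. The least-squares line for $u^2$ on $[0,1]$ has intercept $-\frac16$, so
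$$c=\tfrac16\big(-\tfrac76+1\big)=-\tfrac1{36}.$$
Among kernels supported in $[-1,1]$, the constant $c$ depends continuously on $K$ in $L^1$. Hence $c<0$ for trapezoidal kernels close enough to the uniform one. ∎

*Proof of Proposition* 3.3. We use a lacunary series of Weierstrass type. Put $\lambda_j=2^{24^j}$ and
$$K(u)=\phi(u)\Big(1+\sum_{j\ge1}\lambda_j^{-1/8}\cos\lambda_ju\Big),$$
where $\phi\ge0$ is even, infinitely differentiable, compactly supported and scaled so that $\int K=1$. Then $K\ge0$. It is Hölder continuous with exponent $\frac18$, since $\sum_j\lambda_j^{-1/8}\min(2,\lambda_j\varepsilon)=O(\varepsilon^{1/8})$.

Take $\lambda=\lambda_l$ and $n=\lambda^3$, and let $l\to\infty$. Then $h=\lambda^{-1/3}$ and $\xi=\lambda^{-8/3}$. Let $K_l$ be $K$ with the series stopped at $j=l$. Uniformly,
$$K-K_l=O(\lambda^{-3}),\qquad K_l'=O(\lambda),\qquad K_l''=O(\lambda^2).$$

On $\mathscr B$, $\mu$ is Lebesgue measure. Put $J(u)=uK(u)$. By (4.5), uniformly on $\mathscr A$,
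$$\hat\tau(u)=u+s\,\zeta(u)+O_p(r^2),\qquad \zeta(u)=\int J(y-u)\,(\hat\mu-\mu)(dy)=O_p(r).$$
For a fixed polynomial $\pi$, Taylor expansion of $K_l$ gives
$$\int\pi(u)K\{\hat\tau(u)\}\,\hat\mu(du)=\int\pi K\,du+s\int\pi K_l'\zeta\,d\hat\mu+O_p(\lambda^2r^2).$$
In the last integral, replace $\hat\mu$ by $\mu$. The error is a double integral, against $(\hat\mu-\mu)\otimes(\hat\mu-\mu)$, of a function of size $O(\lambda)$ on $\mathscr B^2$. After centering that function in each variable, the diagonal terms contribute $O(\lambda\xi)$ in absolute mean, and the off-diagonal terms have mean zero and variance $O(\lambda^2\xi^2)$. Therefore
$$\int\pi(u)K\{\hat\tau(u)\}\,\hat\mu(du)=\int\pi K\,du+sI_\pi+O_p(\lambda^2r^2),\tag{4.9}$$
where
$$I_\pi=\int\Gamma_\pi\,d(\hat\mu-\mu),\qquad \Gamma_\pi=(\pi K_l')*J.$$
Note that $\Gamma_\pi=O(\lambda)$ and $I_\pi=O_p(\lambda r)$.

For $\hat g_{\rm NW,1}$ and $\hat g_{\rm NW,3}$, the mean response entering the final fit is $h\pi(u)$, with $\pi(u)=u$. For $\hat g_{\rm LL,1}$ it is $h^2\{\pi(u)+O_p(r)\}$, with $\pi(u)=u^2-\kappa_2$. In both cases $\int\pi KP_F=0$, and (4.9) gives $\widehat Q=Q_0+O_p(\lambda r)$, where $Q_0$ is diagonal with first entry 1. Using (4.9) again, and the theorem for the noise term,
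$$\hat g(0)=h^d\{sI_\pi+O_p(\lambda^2r^2)\}+O_p(\xi^{1/2}).\tag{4.10}$$

Let $\mathcal F$ denote the Fourier transform. Since $\phi$ is smooth, only the frequency $\lambda_l$ contributes appreciably near $\lambda$. Uniformly for $\theta\in[0,1]$,
$$\mathcal F(\pi K_l')(\lambda+\theta)=\tfrac i2\lambda^{7/8}\{\mathcal F(\pi\phi)(\theta)+o(1)\},$$
$$\mathcal FJ(\lambda+\theta)=\tfrac12\lambda^{-1/8}\{\mathcal F(u\phi)(\theta)+o(1)\}.$$
The transforms on the right are nonzero entire functions, so their product does not vanish identically on $[0,1]$. Plancherel's theorem gives $\|\Gamma_\pi\|_2\ge c\lambda^{3/4}$ for some $c>0$.

Since $\int\Gamma_\pi=0$, the variable $I_\pi$ has standard deviation $\xi^{1/2}\|\Gamma_\pi\|_2\ge c\lambda^{-7/12}$. This dominates both its summands, which are $O(\lambda\xi)$, and the remainder $\lambda^2r^2=\lambda^{-2/3}\log n$. Also $h^d\|\Gamma_\pi\|_2\ge c\lambda^{1/12}\to\infty$. By (4.10) and Lindeberg's theorem,
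$$\frac{\hat g(0)}{h^d\|\Gamma_\pi\|_2\,\xi^{1/2}}\to{\rm N}(0,1)$$
along our subsequence. The denominator is of larger order than $\xi^{1/2}$, which proves the proposition. ∎
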